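# One Drift Bound Suffices: A Short Convergence Proof for Hierarchical Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In hierarchical federated learning, clients average their models often within groups and less often across groups. Wang, Wang, Chen and Ji proved a non-convex convergence bound for this method in which heterogeneity within a group is charged to the local period, and only heterogeneity between groups is charged to the global period. Their proof solves two coupled inequalities, one for each level. We give a short, self-contained proof that needs only one. The deviation of the clients from their mean splits into orthogonal components, each reset by its own aggregator, and three elementary estimates then handle all components together. We recover the full theorem with smaller constants and a wider range of learning rates.

## 1 Introduction

Federated learning trains a shared model on data that stay with the clients. When the clients reach the server through local hubs, each hub can average the models of its own clients between global rounds. The resulting method is hierarchical federated stochastic gradient descent (HF-SGD).

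Wang et al. [8, Theorem 1] quantified the benefit of these local averages. In their bound, the divergence between groups is multiplied by the square of the global period $G$. The divergence inside group $i$ is multiplied only by the square of its local period $I_i$. Their proof follows the hierarchy: it compares each client's gradient with one taken at the group's mean model, and that gradient with one taken at the global mean model. This produces a local and a global mean-square error (MSE). Each satisfies an inequality that must be averaged over time and solved, after which one solution is substituted into the other.

Does a two-level bound require a two-level proof? We show that it does not. The divergence assumptions hold at every point, so both can be applied at the global mean model. The group means are then never needed as points at which to evaluate gradients, and a single error remains. Our contributions are the following.

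- We prove the theorem of [8] from one identity for this error and one scalar induction. Group sizes, local periods and the number of iterations are as general as in the original statement.
- The same proof gives a stronger bound. It holds for every learning rate $\gamma\le 1/L$ and for arbitrary group weights, and it also implies the later version of the theorem in [9].
- The argument carries over to any aggregation tree.

## 2 Related Work

Federated averaging is due to McMahan et al. [6]. Its analyses usually apply the descent inequality for SGD [1] to the mean of the client models and then bound the drift of the clients from that mean [7, 11]. We use this standard reduction and include its proof.

The theorem studied here is from [8]. The later version [9] weights groups by their sizes, treats deeper hierarchies, and again inserts the local drift into the analysis of the global drift. The closest other proof that we know is by Zhang et al. [12], who allow gossip between hubs and use a common local period. In their matrix formulation, a descent lemma is followed by a lemma bounding the inter-cluster error in terms of the intra-cluster error, and a further lemma bounding the latter. Related hierarchical models are analyzed by Castiglia et al. [2] for IID data, by Guo et al. [3] with gossip inside clusters, and by Zhou et al. [13] for star and ring topologies.

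Our individual tools are known. The split into parts between and within groups is the classical analysis of variance, and it appears in [9, 12]. Li and Zhang [4] analyze single-level local SGD by treating averaging as an orthogonal projection. Our variance calculation for the noise is essentially that of [8]. Drift bounds that grow geometrically between synchronizations occur in [5, 10].

What we add is the way these tools are combined. We expand every gradient at one point and keep the components together, which removes the coupled system of [8, 9, 12] without losing the dependence on $I_i$.

Section 3 defines HF-SGD and Section 4 states the results. Section 5 treats deeper hierarchies, and Section 6 concludes. The complete proof of the main theorem is in Appendix A.

## 3 Hierarchical Federated Stochastic Gradient Descent (HF-SGD)

The $n$ clients form disjoint groups $\mathcal V_1,\dots,\mathcal V_N$ of sizes $n_1,\dots,n_N$. Group $i$ has weight $q_i>0$, with $\sum_i q_i=1$. The setting of [8] is $q_i=1/N$. For an *array* $x=(x_1,\dots,x_n)$ of vectors in $\mathbb R^d$, define the group means and the global mean by

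$$
\bar x_i=\frac1{n_i}\sum_{j\in\mathcal V_i}x_j,\qquad \bar x=\sum_{i=1}^N q_i\bar x_i .
$$

Client $j$ has a differentiable, possibly non-convex loss $F_j$. The group objectives and the global objective are

$$
f_i=\frac1{n_i}\sum_{j\in\mathcal V_i}F_j,\qquad f=\sum_{i=1}^N q_if_i. \tag{1}
$$

All clients start at a fixed point $\bar w^0$. We write $f^0=f(\bar w^0)$ and suppose that $f^*=\inf f$ is finite. Each local period $I_i$ divides the global period $G$. The array of models $w^{t+1}$ is obtained from $w^t$ in three steps.

1. Client $j$ draws a stochastic gradient $g_j^t$ and moves to $w_j^t-\gamma g_j^t$.
2. In every group $i$ with $I_i\mid t+1$, the models are replaced by their group mean.
3. If $G\mid t+1$, all models are replaced by their global mean.

## 4 Convergence Analysis

We list the hypotheses of [8], state our bound, and then deduce theirs.

### 4.1 Assumptions

**Assumption 1.** The following hold for all $i,j,t$ and all $u,v\in\mathbb R^d$.

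a) **Lipschitz gradient.** $\|\nabla F_j(u)-\nabla F_j(v)\|\le L\|u-v\|$.

b) **Bounded variance.** Conditionally on the history before iteration $t$, the errors $\xi_j^t=g_j^t-\nabla F_j(w_j^t)$ are independent across clients, have mean zero, and have expected squared norm at most $\sigma^2$.

c) **Bounded global divergence.** $\sum_i q_i\|\nabla f_i(u)-\nabla f(u)\|^2\le\epsilon^2$.

d) **Bounded local divergence.** $\frac1{n_i}\sum_{j\in\mathcal V_i}\|\nabla F_j(u)-\nabla f_i(u)\|^2\le\epsilon_i^2$.

Part b) includes the unbiasedness and independence that [8] uses in its Section 3 and in its equation (A.13).

### 4.2 HF-SGD with Fixed Client Grouping

Set

$$
\nu=\sum_{i=1}^N\frac{q_i^2}{n_i},\qquad
\alpha=G\sum_{i=1}^N\frac{q_i(1-q_i)}{n_i}+\sum_{i=1}^N q_i\Big(1-\frac1{n_i}\Big)I_i,\qquad
\beta=G^2\epsilon^2+\sum_{i=1}^N q_iI_i^2\epsilon_i^2. \tag{2}
$$

**Theorem 1.** *Under Assumption 1, if $0<\gamma\le 1/L$, then for every $T\ge1$,*

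$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\bar w^t)\|^2
\le\frac{2(f^0-f^*)}{\gamma T}+\gamma L\nu\sigma^2+2e^{2\gamma GL}\gamma^2L^2(\alpha\sigma^2+\beta). \tag{3}
$$

The first two terms are those of fully synchronized SGD, and the third is the cost of drift. The exponential is less than $2$ throughout the range of learning rates allowed in [8]. This yields the main theorem of that paper, which we state in the form derived in its Appendix A.1.3.

**Corollary 1 (Wang et al. [8, Theorem 1]).** *Under Assumption 1 with $q_i=1/N$, if $0<\gamma<\frac1{2\sqrt3\,GL}$, then for every $T\ge1$,*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\bar w^t)\|^2
\le\frac{2(f^0-f^*)}{\gamma T}+\frac{\gamma L\sigma^2}{N^2}\sum_{i=1}^N\frac1{n_i} \tag{4a}
$$

$$
+\frac{4\gamma^2L^2}{1-12\gamma^2G^2L^2}\left[2G\Big(1-\frac1N\Big)\frac{\sigma^2}{N}\sum_{i=1}^N\frac1{n_i}+3G^2\epsilon^2\right] \tag{4b}
$$

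$$
+\left(1+\frac{8\gamma^2G^2L^2}{1-12\gamma^2G^2L^2}\right)\frac{4\gamma^2L^2}{1-12\gamma^2I_{\max}^2L^2}\cdot\frac1N\sum_{i=1}^N\left[\Big(1-\frac1{n_i}\Big)I_i\sigma^2+3I_i^2\epsilon_i^2\right], \tag{4c}
$$

*where $I_{\max}=\max_i I_i$.*

The term (4c) has order $\gamma^2$ because of the leading $1$ in its first factor. Appendix A.3 shows that this order cannot be improved.

**Remark 1.** For $q_i=n_i/n$ we have $\nu=1/n$ and $\alpha=\frac1n\big[(N-1)G+\sum_i(n_i-1)I_i\big]$. Theorem 1 of [9], with the global average weighted like the objective, assumes $\gamma<1/(2\sqrt6\,GL)$ and has the drift term $\gamma^2L^2(\frac{80}3\alpha\sigma^2+40\beta)$. In that range, (3) replaces both constants by $4$.

**Remark 2.** The separate result of [8] on random grouping is not reproved here. Theorem 1 applies to each realized grouping, with the constants $\epsilon$ and $\epsilon_i$ of that realization.

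## 5 Extension to More Than Two Levels

Let the clients be the leaves of a rooted tree, and let $f=\frac1n\sum_jF_j$. For a node $k$, let $\mathcal V_k$ be the set of leaves in its subtree, $n_k=|\mathcal V_k|$, and $f_k$ the mean of their losses. An internal node $k$ has $m_k$ children and replaces the models in $\mathcal V_k$ by their mean every $I_k$ iterations. Each period divides that of the parent node, and the root has period $G$.

**Theorem 2.** *Suppose that Assumptions 1a and 1b hold, and that every internal node $k$ satisfies*

$$
\sum_{l\text{ child of }k}\frac{n_l}{n_k}\|\nabla f_l(u)-\nabla f_k(u)\|^2\le\epsilon_k^2\qquad\text{for all }u.
$$

*Then (3) holds for $0<\gamma\le1/L$ and $T\ge1$, with*

$$
\nu=\frac1n,\qquad \alpha=\sum_k\frac{m_k-1}{n}I_k,\qquad \beta=\sum_k\frac{n_k}{n}I_k^2\epsilon_k^2,
$$

*where the sums run over the internal nodes.*

Each aggregator's period thus multiplies only the divergence among its own children. The numerical constant does not grow with the depth of the tree.

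## 6 Conclusion

The convergence theorem for HF-SGD follows from the usual descent inequality and a single drift bound. The hierarchy enters the proof only through the times at which orthogonal components of the drift are reset. Unequal groups, unequal periods and additional levels therefore require no further recursion.

# Appendix

## A Proofs for the Fixed Grouping Case

Identify a vector with the array whose entries all equal it. On random arrays we use the Hilbert norm

$$
\|x\|_{\mathcal H}^2=\mathbb E\sum_{i=1}^N\frac{q_i}{n_i}\sum_{j\in\mathcal V_i}\|x_j\|^2 .
$$

The arrays $w^t$ and $g^t$ have finite norm, by Assumptions 1a and 1b and induction on $t$. The only error we track is the *drift* $D_t=\|w^t-\bar w^t\|_{\mathcal H}$. Expand the gradients at the global mean:

$$
g^t=\xi^t+h^t+r^t,\qquad h_j^t=\nabla F_j(\bar w^t),\qquad r_j^t=\nabla F_j(w_j^t)-\nabla F_j(\bar w^t). \tag{A.1}
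$$

Then $\bar h^t=\nabla f(\bar w^t)$, and Assumption 1a gives $\|r^t\|_{\mathcal H}\le LD_t$.

### A.1 Proof of Theorem 1

Averaging preserves the global mean, so $\bar w^{t+1}=\bar w^t-\gamma(\bar\xi^t+\bar h^t+\bar r^t)$. Given the history, $\bar h^t$ and $\bar r^t$ are fixed, while $\bar\xi^t$ has mean zero and variance at most $\nu\sigma^2$. Since $\nabla f$ is $L$-Lipschitz,

$$
\begin{aligned}
\mathbb Ef(\bar w^{t+1})-\mathbb Ef(\bar w^t)
&\le-\gamma\,\mathbb E\langle\bar h^t,\bar h^t+\bar r^t\rangle+\frac{\gamma^2L}2\big(\mathbb E\|\bar h^t+\bar r^t\|^2+\nu\sigma^2\big)\\
&\le\frac\gamma2\big(-\mathbb E\|\nabla f(\bar w^t)\|^2+L^2D_t^2+\gamma L\nu\sigma^2\big).
\end{aligned}\tag{A.2}
$$

The second line uses $\gamma L\le1$, the identity $\|a+b\|^2-2\langle a,a+b\rangle=\|b\|^2-\|a\|^2$, and Jensen's inequality $\mathbb E\|\bar r^t\|^2\le\|r^t\|_{\mathcal H}^2$.

#### A.1.1 An Identity for the Drift

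Define linear maps $Q_0,\dots,Q_N$ on arrays as follows. For $j\in\mathcal V_i$, let

$$
(Q_0x)_j=\bar x_i-\bar x,\qquad (Q_ix)_j=x_j-\bar x_i,\qquad (Q_kx)_j=0\quad(k\ne0,i).
$$

Then

$$
x=\bar x+Q_0x+Q_1x+\dots+Q_Nx. \tag{A.3}
$$

The summands lie in mutually orthogonal subspaces. Indeed, for $i\ge1$ the array $Q_ix$ is supported on $\mathcal V_i$ and sums to zero there, while $Q_0x$ is constant on each group and has global mean zero.

Put $I_0=G$. For each $k=0,\dots,N$, averaging makes $Q_kw^t=0$ whenever $I_k\mid t$. At other times averaging leaves this component unchanged: there is no global average, and a local average in a group $i\ne k$ removes only the $Q_i$ component. Hence $Q_kw^t=Q_kw^{t-1}-\gamma Q_kg^{t-1}$ when $I_k\nmid t$.

Fix $t$, and let $t_k$ be the largest multiple of $I_k$ not exceeding $t$. Then $t-t_k<I_k$, and $t_k\ge t_0$ because $I_k\mid G$. Unrolling each component back to $t_k$ and adding gives

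$$
w^t-\bar w^t=-\gamma S(g),\qquad\text{where}\quad S(x)=\sum_{k=0}^N\sum_{s=t_k}^{t-1}Q_kx^s. \tag{A.4}
$$

#### A.1.2 Bounding the Three Parts

By (A.1), $S(g)=S(\xi)+S(h)+S(r)$.

**Noise.** Expanding the variances and using independence across clients gives

$$
\|Q_0\xi^s\|_{\mathcal H}^2=\sum_i(q_i-q_i^2)\,\mathbb E\|\bar\xi_i^s\|^2\le\sigma^2\sum_i\frac{q_i(1-q_i)}{n_i},
$$

$$
\|Q_i\xi^s\|_{\mathcal H}^2=q_i\Big(\frac1{n_i}-\frac1{n_i^2}\Big)\sum_{j\in\mathcal V_i}\mathbb E\|\xi_j^s\|^2\le\sigma^2q_i\Big(1-\frac1{n_i}\Big).
$$

All terms of $S(\xi)$ are mutually orthogonal. For different $k$ this follows from (A.3), and for different $s$ it holds because the later noise has conditional mean zero. There are at most $I_k$ terms with index $k$, so $\|S(\xi)\|_{\mathcal H}^2\le\alpha\sigma^2$.

**Divergence.** Assumptions 1c and 1d, both applied at $u=\bar w^s$, give $\|Q_0h^s\|_{\mathcal H}^2\le\epsilon^2$ and $\|Q_ih^s\|_{\mathcal H}^2\le q_i\epsilon_i^2$. By orthogonality in $k$ and the triangle inequality in $s$,

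$$
\|S(h)\|_{\mathcal H}^2=\sum_{k=0}^N\Big\|\sum_{s=t_k}^{t-1}Q_kh^s\Big\|_{\mathcal H}^2\le G^2\epsilon^2+\sum_{i=1}^NI_i^2q_i\epsilon_i^2=\beta .
$$

**Remainder.** A sum of some of the orthogonal components of $r^s$ has norm at most $\|r^s\|_{\mathcal H}\le LD_s$. Exchanging the two sums in $S(r)$ therefore gives

$$
\|S(r)\|_{\mathcal H}\le\sum_{s=t_0}^{t-1}\Big\|\sum_{k:\,t_k\le s}Q_kr^s\Big\|_{\mathcal H}\le L\sum_{s=t_0}^{t-1}D_s .
$$

#### A.1.3 Obtaining the Final Result

Let $c=\gamma(\sigma\sqrt\alpha+\sqrt\beta)$. The triangle inequality in (A.4) now yields, for every $t$,

$$
D_t\le c+\gamma L\sum_{s=t_0}^{t-1}D_s. \tag{A.5}
$$

The time $t_0$ is constant within a global round, and $1+\gamma L\sum_{l=0}^{m-1}(1+\gamma L)^l=(1+\gamma L)^m$. Induction within the round gives $D_t\le c(1+\gamma L)^{t-t_0}\le ce^{\gamma GL}$. Thus

$$
D_t^2\le2e^{2\gamma GL}\gamma^2(\alpha\sigma^2+\beta).
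$$

Insert this in (A.2), sum over $t=0,\dots,T-1$, use $f(\bar w^T)\ge f^*$, and divide by $\gamma T/2$. The result is (3). ∎

### A.2 Proof of Corollary 1

The hypothesis gives $\gamma L<1$ and $2\gamma GL<1/\sqrt3<\ln2$. So Theorem 1 applies, and its last term is at most $4\gamma^2L^2(\alpha\sigma^2+\beta)$.

Take $q_i=1/N$ in (2). The first two terms of (3) become (4a). The expression $4\gamma^2L^2(\alpha\sigma^2+\beta)$ has four nonnegative parts: global noise, global divergence, local noise and local divergence. Each occurs in (4b) or (4c), multiplied by a factor of at least $1$. ∎

### A.3 The Order of the Local Term

This example is not used in the proofs above. Take $d=N=1$, $n=I_1=G=2$, $\sigma=0$ and $0<\gamma\le1/4$. Let

$$
F_1'(u)=u+\phi(u),\qquad F_2'(u)=u-\phi(u),\qquad \phi(u)=\min\{2,\max\{0,1+u\}\}.
$$

Then $f'(u)=u$, and Assumption 1 holds with $L=2$, $\epsilon=0$ and $\epsilon_1=2$. On $[-1,1]$ the two gradients are $2u+1$ and $-1$.

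Start at $a=\gamma/(2-2\gamma)$. The first step takes the clients to $-a$ and $a+\gamma$, with mean $\gamma/2$. The second step and the averaging return both to $\gamma/2+\gamma a=a$. Hence $|f'(\bar w^t)|^2\ge\gamma^2/4$ for every $t$. Here (4b) vanishes and (4a) tends to zero as $T\to\infty$, so (4c) cannot be replaced by a term of order $o(\gamma^2)$.

## B Proof of Theorem 2

Use the norm $\|x\|_{\mathcal H}^2=\frac1n\mathbb E\sum_j\|x_j\|^2$, and let $\bar x_k$ be the mean of $x$ over $\mathcal V_k$. For an internal node $k$, let $Q_kx$ equal $\bar x_l-\bar x_k$ on $\mathcal V_l$ for each child $l$ of $k$, and zero outside $\mathcal V_k$.

Telescoping along the path from the root to each leaf gives $x=\bar x+\sum_kQ_kx$. The ranges are again orthogonal. The array $Q_kx$ sums to zero on $\mathcal V_k$, the components of its ancestors are constant there, and incomparable nodes have disjoint supports.

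If $I_k\mid t$, then $Q_kw^t=0$. Otherwise neither $k$ nor any of its ancestors averages, and averaging elsewhere preserves the mean of every child of $k$. So (A.4) holds with $k$ running over the internal nodes, where the root has index $0$.

The divergence hypothesis gives $\|Q_kh^s\|_{\mathcal H}^2\le\frac{n_k}n\epsilon_k^2$, and independence gives

$$
\|Q_k\xi^s\|_{\mathcal H}^2=\frac1n\sum_{l\text{ child of }k}\Big(\frac1{n_l}-\frac1{n_k}\Big)\sum_{j\in\mathcal V_l}\mathbb E\|\xi_j^s\|^2\le\frac{m_k-1}n\,\sigma^2 .
$$

The three estimates of Section A.1.2 therefore hold with the stated $\alpha$ and $\beta$. Inequality (A.2) holds with $\nu=1/n$, and Section A.1.3 applies unchanged. ∎
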